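# THE NUMBER OF EFFICIENT SCENARIOS IN EMPIRICAL MULTISTAGE PROGRAMS WITH AUTOREGRESSIVE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

In a multistage program with $s\ge 2$ individual probability constraints and autoregressive right-hand sides, relatively complete recourse need only be checked at efficient scenarios. We ask how many of the $N^k$ scenarios generated at stage $k$ by samples of size $N$ are efficient, for fixed $k$ and $s$. For innovations with a bounded, compactly supported density, the expected number is $O(N^{k(s-1)/(k+s-1)})$ if the autoregression function is continuously differentiable with a nonsingular Jacobian. The same holds for bi-Lipschitz functions if the density also has bounded variation. When one sample serves all stages, we need a further nondegeneracy condition, which almost every linear model satisfies. The exponent is sharp and stays below $s-1$ at every stage. We also find the exact order for two classes of linear models, and show that a single fold in the autoregression function can make the exponent grow linearly in $k$.

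Keywords: multistage stochastic programming, autoregressive sequence, relatively complete recourse, efficient points, empirical measure, random Minkowski sums

AMS Subject Classification: 90C15, 90C29, 60D05

## 1. INTRODUCTION

Multistage stochastic programs are usually solved after the underlying distribution has been replaced by an empirical one (see e.g. [4, 12]). The recursion defining such a program has finite values only if its inner constraint sets are nonempty. Kaňková [10] studied this requirement for individual probability constraints whose right-hand sides follow a sequence $\xi^j=H(\xi^{j-1})+\varepsilon^j$ in $\mathbb R^s$. She showed that it suffices to check the efficient points of an auxiliary multiobjective problem. In the same paper she replaced the law of $\varepsilon^j$ by an empirical measure with $N$ atoms.

We ask how large her test is for the empirical program. At stage $k$ there are $N^k$ scenarios. Under the regularity and invertibility assumptions of Section 2, we prove that the expected number of efficient ones is

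$$O(N^{\gamma}),\qquad \frac1\gamma=\frac1k+\frac1{s-1}.$$

With two probability constraints, for example, this is $o(N)$ at every fixed stage. The exponent is attained by a random walk with innovations uniform on a suitable simplex. For nonsingular linear $H$ and densities bounded above and below, we obtain the exact exponent for smooth, positively curved supports, and for polytopes with almost every matrix. Finally, we give a convex, piecewise linear contraction $H$, at most two-to-one, for which the exponent is at least $k(s-1)/s$.

The case $k=1$ is the classical problem of counting the maxima of a sample. The order is $(\ln N)^{s-1}$ for independent coordinates [2], and $N^{(s-1)/s}$ for supports with a suitably inclined boundary (see e.g. [7, 16]). For $k\ge2$ the scenarios share observations and are strongly dependent.

The closest bounds known to us are those of Moitra and O'Donnell [13] and Brunsch and Röglin [5]. They give $O(n^{2(s-1)})$ efficient points in expectation for problems with $n$ binary variables, one arbitrary objective, and $s-1$ linear objectives with independent random coefficients. A linear model sampled separately at each stage has $n=kN$ such variables. Where these bounds apply to it, they give $O(N^{2(s-1)})$. Our exponent is less than half as large, and we allow dependent coordinates and nonlinear $H$. The papers [6, 11] treat a different feasibility question, namely whether a sampled solution remains feasible out of sample.

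## 2. MATHEMATICAL DEFINITIONS

Fix $s\ge2$ and $k\ge1$, and put $d=s-1$. Vector inequalities are componentwise, $|\cdot|$ is the maximum norm, $\mathbf 1=(1,\dots,1)$, and $\Lambda=\{\lambda\ge0:\lambda\cdot\mathbf 1=1\}$. Positive constants $c,C$ may change from line to line. They may depend on $k$, $s$ and the model, but not on $N$. The symbol $\asymp$ denotes equality of orders as $N\to\infty$.

As in [10], let

$$\xi^j=H(\xi^{j-1})+\varepsilon^j,\qquad j=1,2,\dots, \tag{2.1}$$

where $\xi^0$ is known, $H:\mathbb R^s\to\mathbb R^s$ is Lipschitz, and the $\varepsilon^j$ are independent and identically distributed. The decisions $x^j$ lie in nonempty compact subsets $X^j$ of a Euclidean space. Given $\xi^k=z^k$, the decision $x^{k+1}$ must satisfy

$$P\Big\{\sum_{j=1}^{k+1}g_{i,j}(x^j)\le\xi_i^{k+1}\ \Big|\ \xi^k=z^k\Big\}\ge\alpha_i,\qquad i=1,\dots,s, \tag{2.2}$$

with continuous functions $g_{i,j}$ and levels $\alpha_i\in(0,1)$. The objective function plays no role below.

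The empirical program replaces the law of $\varepsilon^j$ by the empirical measure of an i.i.d. sample $S_j$ of size $N$. We consider two schemes:

- *common sample*: $S_1=S_2=\cdots$, as in [10];
- *separate samples*: $S_1,S_2,\dots$ are independent.

For $a^1,\dots,a^k\in\mathbb R^s$ put $z^0=\xi^0$, $z^j=H(z^{j-1})+a^j$, and

$$\Phi(a^1,\dots,a^k)=H(z^k),\qquad Y_{k,N}=\Phi(S_1\times\dots\times S_k).$$

A *scenario* is a choice of one observation at each of the stages $1,\dots,k$. A point $y$ of a finite set $Y\subset\mathbb R^s$ is *efficient* if no other $y'\in Y$ satisfies $y'\le y$. Let $\mathcal E_{k,N}$ be the number of efficient points of $Y_{k,N}$. Scenarios with the same value of $\Phi$ are thus counted once.

For a nonempty set $B\subset\{1,\dots,k\}$, a *$B$-section* is a map $a\mapsto\Phi(a^1,\dots,a^k)$ in which $a^j=a$ for $j\in B$ and the other arguments are fixed. For a common sample we call all these sections *admissible*. For separate samples only those with one-element sets $B$ are admissible. We shall use the following assumptions.

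**A.1** The innovation has a bounded density $f$ with compact support $Z$.

**A.2** $H$ is continuously differentiable, and every admissible section has an everywhere nonsingular Jacobian.

**A.3** There is $L\ge1$ such that every admissible section $G$ satisfies
$$L^{-1}|a-a'|\le|G(a)-G(a')|\le L|a-a'|.$$
Moreover, $cf_0\le f\le Cf_0$ for some function $f_0$ with $\int|f_0(z+h)-f_0(z)|\,\mathrm dz\le C|h|$ for all $h$.

**A.4** $H(z)=Az+h^0$ with $A$ nonsingular, $Z$ is a convex body, and $f$ is bounded away from zero on $Z$.

**Remark.** The condition on $f$ in A.3 holds if $f$ has bounded variation. It also holds if $Z$ is a convex body on which $f$ lies between two positive constants.

For separate samples, the conditions on sections only say that $H'$ is nonsingular (A.2), or that $H$ is bi-Lipschitz (A.3). For a common sample they hold, for example, in the following cases.

1. If $H(z)=Az+h^0$, both conditions say that $\sum_{j\in B}A^j$ is nonsingular for every nonempty $B\subset\{1,\dots,k\}$. This is true when all eigenvalues of $A$ are positive. Since the determinants are nonzero polynomials in $A$, it is also true for almost every $A$.
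2. The condition in A.3 holds if $H$ is bi-Lipschitz and has Lipschitz constant at most $1/2$ in some norm. Indeed, for $j=\max B$ the map $a\mapsto z^j-a$ has Lipschitz constant at most $1-2^{1-k}$.
3. It also holds if each $H_i$ is an increasing bi-Lipschitz function of $z_i$ alone, since each section then has the same form.

## 3. PROBLEM ANALYSIS

Write $g_j=(g_{1,j},\dots,g_{s,j})$ and $\bar x^k=(x^1,\dots,x^k)$. By [10, (3.4)], the empirical version of (2.2) defines the set

$$\mathcal K(\bar x^k,y)=\Big\{x\in X^{k+1}:\ g_{k+1}(x)\le \hat q+y-\sum_{j=1}^kg_j(x^j)\Big\},\qquad y=H(z^k)\in Y_{k,N},$$

where $\hat q$ is a vector of empirical quantiles. Relatively complete recourse, in the form used in [10], means that all these sets are nonempty.

Call a nonempty set $T\subset Y_{k,N}$ a *test set* if the following holds for every choice of the $X^j$, the $g_j$ and $\bar x^k$: whenever $\mathcal K(\bar x^k,y)\neq\emptyset$ for all $y\in T$, the same is true for all $y\in Y_{k,N}$.

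**Proposition 1.** $T$ is a test set if and only if it contains all efficient points of $Y_{k,N}$. Hence the smallest test set has $\mathcal E_{k,N}$ elements.

P r o o f. Sufficiency is the observation behind [10, (3.3)]: the set $\mathcal K(\bar x^k,y)$ increases with $y$, and every point of $Y_{k,N}$ lies above an efficient one. For necessity take $X^{k+1}=\hat q+T$, $g_{k+1}(x)=x$ and $g_j=0$ for $j\le k$. Then $\mathcal K(\bar x^k,y)$ is nonempty exactly when $y$ lies above a point of $T$. $\square$

Special constraint data, for instance convex data, may allow smaller tests. Our upper bounds then still apply.

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

### 4.1. Efficient values on a product of samples

Let $\mu_j$ be a probability measure on a Borel set $\Omega_j\subset\mathbb R^s$, $j=1,\dots,m$. Let $\Psi:\Omega_1\times\dots\times\Omega_m\to\mathbb R^s$ be bounded and Borel. A *$j$-section* of $\Psi$ is obtained by fixing all arguments except the $j$th. For $b\in\mathbb R^s$ put

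$$T_b(y)=\max_i(y_i-b_i).$$

A *$j$-profile* is a function $\psi=\min_{G\in\mathcal G}T_b\circ G$, where $b\in\mathbb R^s$ and $\mathcal G$ is a finite nonempty family of $j$-sections. We assume that the following hold for every $j$, with one constant $C$.

- **i.1** $\mu_j\{|G-y|\le t\}\le Ct^s$ for all $j$-sections $G$, all $y\in\mathbb R^s$ and all $t>0$.
- **i.2** For every $t\in(0,1]$ there is a Borel set $D_j\subset\Omega_j$ with $\mu_j(D_j)\le Ct$ such that, for all $j$-profiles $\psi$ and all $r\in\mathbb R$,
$$\mu_j\big(\{\psi\le r+t\}\setminus D_j\big)\le C\mu_j\{\psi<r\}.$$

One may think of $D_j$ as a boundary layer of the support. It is essential that $D_j$ does not depend on $\psi$.

**Proposition 2.** Let i.1 and i.2 hold. Let $S_1,\dots,S_m$ be independent i.i.d. samples from $\mu_1,\dots,\mu_m$ of sizes $n_1,\dots,n_m\le n$. Then the expected number of efficient points of $\Psi(S_1\times\dots\times S_m)$ is at most $Cn^{md/(m+d)}$.

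We shall need the sunflower lemma of Erdős and Rado [8]: among more than $m!(q-1)^m$ distinct sets of size $m$, there are $q$ sets whose pairwise intersections all coincide. Its use in Step 3 follows Erdős and Tetali [9]. Step 2 is related to the winner-gap estimates of Beier and Vöcking [3].

P r o o f. We may assume that no sample is empty. Put $t=n^{-m/(m+d)}$, so that

$$(nt)^m=t^{-d}=n^{md/(m+d)},\qquad nt=n^{d/(m+d)}. \tag{4.1}$$

Call an observation of $S_j$ *exceptional* if it lies in $D_j$, and *ordinary* otherwise.

*Step 1: tubes.* The tube of $b$ is the set of all $y$ such that the coordinates of $y-b$ differ from each other by at most $t$. The range of $\Psi$ is covered by $O(t^{-d})$ fixed tubes. Let $T_b^*$ be the minimum of $T_b\circ\Psi$ over all scenarios.

If $y$ is efficient and lies in the tube of $b$, then

$$T_b^*\le T_b(y)\le T_b^*+t. \tag{4.2}$$

Indeed, if the second inequality failed, then $y_i>b_i+T_b^*$ for all $i$, and a minimizer of $T_b$ would dominate $y$. Consequently all efficient points in the tube lie in the cube $Q_b=b+T_b^*\mathbf 1+[-t,t]^s$.

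*Step 2: few ordinary observations serve one tube.* Let $\nu_j(b)$ be the number of ordinary observations of $S_j$ that occur in a scenario satisfying (4.2). We claim that

$$\mathrm E\binom{\nu_j(b)}{q}\le C^q,\qquad q=1,2,\dots \tag{4.3}$$

Condition on the other samples. Let $\psi$ be the $j$-profile obtained by minimizing $T_b\circ\Psi$ over them, and write $S_j=(a_1,\dots,a_{n_j})$. Then $T_b^*=\min_i\psi(a_i)$.

The claim is trivial for $q\ge n_j$. For $q<n_j$ put $R=\min_{i>q}\psi(a_i)$, so that $R\ge T_b^*$. If $a_1,\dots,a_q$ are all counted by $\nu_j(b)$, they all belong to $\{\psi\le R+t\}\setminus D_j$. By i.2, the probability of this event given $R$ is at most $C^q\mu_j\{\psi<R\}^q$.

The variable $\mu_j\{\psi<R\}$ is stochastically dominated by the minimum of $n_j-q$ independent uniform variables on $[0,1]$. The $q$th moment of that minimum is $\binom{n_j}{q}^{-1}$. Summing over all $q$-element subsets of the sample gives (4.3).

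*Step 3: exceptional observations do not cluster.* Fix a family $\mathcal Q$ of $O(t^{-s})$ cubes of side $4t$ such that every cube of side $2t$ meeting the range of $\Psi$ lies in one of them. Fix an integer $q\ge(2m+s)(m+d)/d$ and put $K_0=m!\,q^m$.

Let $\mathcal A$ be the event that, for some proper subset $J\subset\{1,\dots,m\}$ and some $Q\in\mathcal Q$, there are more than $K_0$ scenarios which

- agree outside $J$,
- use only exceptional observations at the positions in $J$, and
- have their values in $Q$.

Regard a scenario as a set of $m$ pairs (position, observation index). On $\mathcal A$, the sunflower lemma gives $q$ of these scenarios and a nonempty set $I\subset J$ such that the scenarios agree outside $I$ and use pairwise different observations at each position in $I$.

Fix $I$, $Q$ and the observation indices outside $I$. There are $O(n^{m+s})$ such choices. Condition on the values of these observations, and let $l\le m-1$ be the size of $I$. A given choice of observations at the positions in $I$ is entirely exceptional and yields a value in $Q$ with probability at most $Ct^{l-1}t^s$. Here i.2 is used for $l-1$ observations and i.1 for the last one. By (4.1), the sum of these probabilities is at most

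$$Cn^lt^{l+d}\le C(nt)^{m-1}t^d=C(nt)^{-1}.$$

Disjoint choices are conditionally independent. Therefore

$$P(\mathcal A)\le Cn^{m+s}(nt)^{-q}\le Cn^{-m}.$$

*Step 4: counting.* Represent each efficient point by a scenario, and let $J$ be the set of its exceptional positions. The expected number of scenarios with $J=\{1,\dots,m\}$ is at most $C(nt)^m$.

Now let $J$ be proper and fix a tube. The ordinary observations can be chosen in at most $\prod_{j\notin J}\nu_j(b)$ ways. Outside $\mathcal A$, each choice has at most $K_0$ exceptional completions with value in $Q_b$. By (4.3) and Hölder's inequality, the expectation of the product is bounded.

Summing over $J$ and over the tubes, we find that the expected number of efficient points is at most

$$C(nt)^m+Ct^{-d}+n^mP(\mathcal A).$$

The assertion follows from (4.1). $\square$

### 4.2. Sums of sample points

**Lemma 1.** Let $K\subset\mathbb R^s$ be a convex body symmetric about $0$, and let $U\subset y_1+\dots+y_k+\frac12K$ be a Borel set of positive volume. Let $V_j^i$, $j\le k$, $i\le n$, be independent random vectors, where $V_j^i$ has density at least $c_0>0$ on $y_j+K$. Then the probability that no sum $V_1^{i_1}+\dots+V_k^{i_k}$ lies in $U$ is at most

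$$C\exp\big\{-cn\,(\operatorname{vol}K)^{1-1/k}(\operatorname{vol}U)^{1/k}\big\},$$

where $c$ and $C$ depend only on $s$, $k$ and $c_0$.

P r o o f. Put $\theta=c_0\operatorname{vol}K\le1$ and $v=\operatorname{vol}U/\operatorname{vol}K\le1$. We may mark the vectors independently with probability $\theta$ in such a way that a marked $V_j^i$ is uniform on $y_j+K$.

The sum of a marked $k$-tuple lies in $U$ with probability between $(2k)^{-s(k-1)}v$ and $v$. For the lower bound, require the $j$th summand to lie in $y_j+K/(2k)$ for each $j<k$. Two different marked tuples both have their sums in $U$ with probability at most $v^2$. To see this, condition on everything except the two vectors at a position where the tuples differ.

Let $X$ count the marked tuples with sum in $U$. Suppose first that $w:=(n\theta)^kv\ge1$. Then $n\theta\ge1$, $\mathrm EX\ge cw$, and

$$\mathrm EX^2\le w+\sum_{l=1}^k\binom kl(n\theta)^{k+l}v^2\le2^kw^2.$$

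Hence $P\{X>0\}\ge c$.

For general $n$, split the indices into $\lfloor n/n_0\rfloor$ disjoint groups of size $n_0=\lceil\theta^{-1}v^{-1/k}\rceil\le2\theta^{-1}v^{-1/k}$. The groups succeed independently, each with probability at least $c$. $\square$

## 5. MAIN RESULTS

The theorems hold for both sampling schemes, with admissible sections defined accordingly. They are proved in the Appendix.

### 5.1. A general upper bound

**Theorem 1.** Let $s\ge2$ and $k\ge1$ be fixed. If

1. the assumption A.1 holds, and
2. at least one of the assumptions A.2, A.3 holds,

then

$$\mathrm E\,\mathcal E_{k,N}\le C\,N^{\frac{k(s-1)}{k+s-1}}. \tag{5.1}$$

**Remark.** For $H(z)=Az+h^0$, the set $Y_{k,N}$ is a translate of $AS_k+A^2S_{k-1}+\dots+A^kS_1$. A sum can be efficient only if its partial sums are efficient. The test set can therefore be built as in the method of Nemhauser and Ullmann [14], by adding one summand at a time and discarding dominated vectors. The $m$th partial sum is distributed as a translate of $Y_{m,N}$. Under the assumptions of Theorem 1, the procedure thus generates $o(N^s)$ vectors in expectation for every fixed $k$.

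We do not know whether, for a common sample, it would suffice in A.2 to require only that $H'$ be nonsingular. Parts 1 and 2 of the next theorem need no condition on sections beyond their stated hypotheses.

### 5.2. Exact orders for linear models

Under A.4 put $W=AZ+\dots+A^kZ$.

**Theorem 2.** Let A.1 and A.4 hold.

1. If $A=\rho I$ with $\rho>0$, and $Z$ has an $(s-1)$-dimensional face whose inner normal has positive coordinates, then
$$\mathrm E\,\mathcal E_{k,N}\asymp N^{\frac{k(s-1)}{k+s-1}}.$$

2. If $Z$ has a $C^2$ boundary with positive Gaussian curvature, then for every nonsingular $A$
$$\mathrm E\,\mathcal E_{k,N}\asymp N^{\frac{2k(s-1)}{k(s+1)+s-1}}.$$

3. If $Z$ is a polytope, then for almost every $A$
$$\mathrm E\,\mathcal E_{k,N}\asymp N^{p/s},$$
where $p\le s-1$ is the largest dimension of a face of $W$ that minimizes a linear function with strictly positive coefficients.

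**Remark.** Part 1 shows that the exponent in (5.1) is optimal for all $k$ and $s$. In part 2 the exponent is below $2$ in every dimension and at every stage. Part 3 concerns linear, polyhedral models of the kind treated in [10, Theorems 3 and 5]. There the expected size of the test is generically sublinear in $N$.

### 5.3. The effect of a fold

The nonlinear theorems of [10] assume that the components of $H$ are convex. Convexity cannot replace invertibility in Theorem 1.

**Theorem 3.** Let $r(z)=s^{-1}\sum_iz_i$ and

$$H(z)=\tfrac12z+\max\{0,-r(z)\}\,\mathbf 1.$$

If $\xi^0=0$ and the innovation is uniform on $[-1,1]^s$, then

$$\mathrm E\,\mathcal E_{k,N}\ge c\,N^{\frac{k(s-1)}{s}}.$$

This map reflects one half-space onto the other and then halves all distances. Its components are convex, both of its linear pieces are nonsingular, and it is at most two-to-one.

## APPENDIX

### Part 1. The upper bound

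P r o o f  o f  T h e o r e m 1. *Reduction to independent samples.* For separate samples we shall apply Proposition 2 with $m=k$ and $\Psi=\Phi$.

For a common sample, represent each efficient point by one scenario. The scenario partitions the stages into blocks $B_1,\dots,B_m$, where two stages lie in the same block if they use the same observation. Fix such a partition. Let $\Psi(a_1,\dots,a_m)$ be the value of $\Phi$ with $a_l$ inserted at all stages in $B_l$. Every section of $\Psi$ is admissible.

Colour the $N$ observations independently and uniformly with $m$ colours. With probability $m^{-m}$, a given scenario with this partition uses colour $l$ on $B_l$ for every $l$. If it is efficient, it is then also efficient among the values of $\Psi$ on the product of the colour classes. Given the colouring, these classes are independent samples of sizes at most $N$.

There are finitely many partitions, and $md/(m+d)$ increases with $m$. It therefore suffices to prove the bound of Proposition 2 for each such $\Psi$.

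*The case A.3.* Take $\Omega_j=Z$ and $\mu_j=f\,\mathrm dz$. Condition i.1 holds because $f$ is bounded and the sections are bi-Lipschitz.

To verify i.2, put $\mu_0=f_0\,\mathrm dz$ and divide $\mathbb R^s$ into grid cubes of side $t/L$. Call two cubes neighbours if their distance is at most $3Lt$. The neighbours of $Q$ are the cubes $Q+h$, where $h$ runs through a set of vectors of length $O(t)$ whose number is bounded.

Let $D$ be the union of the cubes $Q$ that have a neighbour $Q'$ with $\mu_0(Q')<\mu_0(Q)/2$. Then

$$\mu_0(D)\le2\sum_h\sum_Q|\mu_0(Q+h)-\mu_0(Q)|\le2\sum_h\int|f_0(z+h)-f_0(z)|\,\mathrm dz\le Ct.$$

Let $\psi$ be a profile, considered on all of $\mathbb R^s$. Suppose that $\psi(a)=T_b(G(a))\le r+t$. A bi-Lipschitz map $G:\mathbb R^s\to\mathbb R^s$ is onto, since its image is closed and, by invariance of domain, open. Put

$$a'=G^{-1}\big(G(a)-3t\mathbf 1\big).$$

Then $|a'-a|\le3Lt$, and $\psi\le r-t$ on the grid cube containing $a'$.

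Thus every cube $Q$ meeting $\{\psi\le r+t\}\setminus D$ has a neighbour $Q'\subset\{\psi<r\}$, and $\mu_0(Q)\le2\mu_0(Q')$. Each $Q'$ is used a bounded number of times. Since $f$ and $f_0$ are comparable, i.2 holds with $D_j=D\cap Z$.

*The case A.2.* The partial Jacobians $\partial_j\Psi$ are continuous and nonsingular. We can therefore cover $Z$ by finitely many disjoint half-open cubes so small that, on each product $\Omega_1\times\dots\times\Omega_m$ of them,

$$\|\partial_j\Psi\,J_j^{-1}-I\|\le\tfrac12,\qquad j=1,\dots,m. \tag{S.1}$$

Here $J_j$ is the value of $\partial_j\Psi$ at the centre of the product, and the operator norm is induced by $|\cdot|$.

An efficient scenario remains efficient within its own product. So we may fix one product of cubes of positive probability, and condition on which observations fall into these cubes. Let $\mu_j$ be the conditional law on $\Omega_j$. Its density $f_j$ is bounded by some constant $\phi$.

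By (S.1), every $j$-section satisfies $|G(a)-G(a')|\ge\frac12|J_j(a-a')|$. This gives i.1.

Put $e=2J_j^{-1}\mathbf 1$. Then (S.1) gives $\partial_j\Psi\,e\ge\mathbf 1$. Hence every $j$-profile increases at rate at least $1$ along each line $x\mapsto u+xe$ inside $\Omega_j$. For $u\perp e$ put

$$F_u(x)=\int_{-\infty}^xf_j(u+x'e)\,\mathrm dx',\qquad D_j=\{u+xe\in\Omega_j:\ F_u(x)\le4\phi t\}.$$

By Fubini's theorem, $\mu_j(D_j)\le Ct$.

On each line, the set $\{\psi\le r+t\}$ is an initial segment of the intersection with $\Omega_j$. Let $x_0$ be its upper endpoint. If the segment is not contained in $D_j$, then $F_u(x_0)>4\phi t$. Since $\psi<r$ for $x\le x_0-2t$, the mass of $\{\psi<r\}$ on this line is at least

$$F_u(x_0)-2\phi t\ge \tfrac12F_u(x_0).$$

Integration over $u$ gives i.2. In both cases Proposition 2 completes the proof. $\square$

### Part 2. Linear models and the fold

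**Lemma S.1.** Let $Y\subset\mathbb R^s$ be finite. Let $\lambda\in\Lambda$ have all coordinates at least $\lambda_0>0$, and suppose that $\lambda\cdot y\ge\lambda\cdot w$ for all $y\in Y$. If $Y$ has a point within distance $\tau$ of $w$, then it has an efficient point within distance $(1+1/\lambda_0)\tau$ of $w$.

P r o o f. Let $|y-w|\le\tau$, and let $y'\le y$ be efficient. Then $\lambda_0|y-y'|\le\lambda\cdot(y-y')\le\lambda\cdot(y-w)\le\tau$. $\square$

**Lemma S.2.** Let $V_0,\dots,V_k$ be linear subspaces of $\mathbb R^s$. For almost every $A$, the sum $V_0+AV_1+\dots+A^kV_k$ is direct or equals $\mathbb R^s$.

P r o o f. By shrinking or enlarging the subspaces we may assume that their dimensions add up to $s$. We must then show that a certain determinant, which is a polynomial in $A$, does not vanish identically.

Choose a basis of each $V_j$. In generic coordinates on $\mathbb R^s$, all maximal minors of each of these basis matrices are nonzero. In such coordinates take $A=\operatorname{diag}(x,x^2,\dots,x^s)$.

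Laplace's expansion has one term for each partition of the rows into sets $I_j$ of sizes $\dim V_j$. That term is a nonzero multiple of $x$ raised to the power $\sum_j j\sum_{i\in I_j}i$. Exactly one partition maximizes this power, namely the one in which $I_0,\dots,I_k$ follow each other in increasing order. So the determinant is nonzero for large $x$. $\square$

The next proof uses caps and symmetric bodies inscribed near the boundary, as is customary for random polytopes (see [1]).

P r o o f  o f  T h e o r e m 2. Put $Z_j=A^jZ$. After a translation, $Y_{k,N}=\sum_jA^jS_{k+1-j}\subset W$. Set $\beta=1$, $(s+1)/2$ and $s$ in parts 1, 2 and 3, respectively. Set $p=d$ in parts 1 and 2, and put

$$\kappa=\frac{(k-1)\beta+s}{k},\qquad t=N^{-1/\kappa}.$$

All three assertions then read $\mathrm E\,\mathcal E_{k,N}\asymp t^{-p}$. We take $N$ large.

*Step 1: approximation by scenarios.* In each part we specify a set $\Gamma\subset W$ with the following property, uniformly over $w\in\Gamma$. For every small $\tau$ there are points $y_j$ and a convex body $K$ symmetric about $0$ such that

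$$\Big|\sum_jy_j-w\Big|\le C\tau,\qquad y_j+K\subset Z_j,\qquad[-c\tau,c\tau]^s\subset K,\qquad\operatorname{vol}K\ge c\tau^\beta. \tag{S.2}$$

Fix points $o_j$ and a ball $O$ centred at $0$ with $o_j+O\subset Z_j$ for all $j$.

- In part 3 take $\Gamma=W$. For $w=\sum_jw_j$ with $w_j\in Z_j$, use $y_j=(1-\tau)w_j+\tau o_j$ and $K=\tau O$.
- In part 1 all the $Z_j$ have facets with the same positive inner normal. Choose points $w_j^0$ in their relative interiors, and a $d$-dimensional disc $K'$ centred at $0$ such that each $w_j^0+2K'$ lies in the corresponding facet. Take $\Gamma=\sum_jw_j^0+K'$. Write $w=\sum_jw_j$ with $w_j\in w_j^0+K'$. Use the same formula for $y_j$, and $K=(1-\tau)K'+\tau O$.
- In part 2 let $v_j(\lambda)$ minimize $\lambda\cdot y$ over $Z_j$, and take $\Gamma=\{\sum_jv_j(\lambda):\lambda\in\Lambda\}$. Let $e$ be the Euclidean unit vector in the direction of $\lambda$. A ball of fixed radius touches $\partial Z_j$ from inside at $v_j(\lambda)$. We may therefore use $y_j=v_j(\lambda)+\tau e$ and
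$$K=\{u+xe:\ u\perp e,\ |u|\le c\sqrt\tau,\ |x|\le\tau/2\}.$$

Delete any prescribed set of at most $k$ observations. In either scheme, we can assign to the $k$ stages disjoint groups of at least $cN$ remaining observations. Apply Lemma 1 to these groups. In doing so, use (S.2) with a small constant multiple of $\tau$, and let $U$ be a cube of side $c\tau$ about $\sum_jy_j$. For $w\in\Gamma$ and $0<\tau\le\operatorname{diam}W$ we obtain

$$P\{\text{no scenario of the remaining observations has its value within }\tau\text{ of }w\}\le Ce^{-cN\tau^\kappa}. \tag{S.3}$$

*Step 2: lower bounds.* In each part, $\Gamma$ contains a $p$-dimensional piece of $\partial W$ whose points minimize over $W$ linear functions $\lambda\cdot y$ with $\lambda\in\Lambda$ and $\min_i\lambda_i\ge\lambda_0>0$. In parts 1 and 3 this piece is flat. In part 2 it is a relatively open subset of $\partial W$.

Take $\tau$ to be a constant multiple of $t$ so large that the right-hand side of (S.3) is at most $1/2$. Choose $ct^{-p}$ points of the piece at mutual distances greater than $2(1+1/\lambda_0)\tau$. By Lemma S.1, each of them has an efficient point within distance $(1+1/\lambda_0)\tau$ with probability at least $1/2$. These efficient points are distinct, so $\mathrm E\,\mathcal E_{k,N}\ge ct^{-p}$.

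Part 1 now follows from Theorem 1, since $A=\rho I$ satisfies A.2.

*Step 3: reduction of the other upper bounds to a count.* Define the depth of $y\in W$ by

$$\delta(y)=\min_{\lambda\in\Lambda}\max_{w\in W}\lambda\cdot(y-w).$$

By the minimax theorem there is a saddle point $(\lambda,w)$. It satisfies $w\le y-\delta(y)\mathbf 1$, and $w$ minimizes $\lambda\cdot w'$ over $w'\in W$. In parts 2 and 3 we therefore have $w\in\Gamma$.

Condition on the observations used by a given scenario, and let $y$ be its value. If $\delta(y)>0$, every point within $\delta(y)/2$ of $w$ dominates $y$. By (S.3), the conditional probability that $y$ is efficient is at most $C\exp\{-cN\delta(y)^\kappa\}$.

We show below that, for $t\le\tau\le2\operatorname{diam}W$,

$$\mathrm E\,\#\{\text{scenarios of depth at most }\tau\}\le C\tau^{-p}(N\tau^\kappa)^k. \tag{S.4}$$

Summing over the depth ranges $[0,t]$ and $(2^lt,2^{l+1}t]$ then gives

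$$\mathrm E\,\mathcal E_{k,N}\le Ct^{-p}\Big(1+\sum_{l\ge0}2^{(l+1)k\kappa}\exp\{-c2^{l\kappa}\}\Big)\le Ct^{-p}.$$

To prove (S.4), introduce the caps

$$C_j(\lambda,\tau)=\Big\{y\in Z_j:\ \lambda\cdot y\le\min_{y'\in Z_j}\lambda\cdot y'+\tau\Big\}.$$

If a scenario has depth at most $\tau$ and $\lambda$ attains the minimum defining its depth, then its $j$th summand lies in $C_j(\lambda,\tau)$ for every $j$. The number of available summands in each cap is binomial, and a binomial variable $X$ satisfies $(\mathrm EX^k)^{1/k}\le C(1+\mathrm EX)$. By Hölder's inequality, for fixed $\lambda$ and in either scheme, the expected number of scenarios with all summands in these caps is at most

$$C\prod_{j=1}^k\big(1+N\operatorname{vol}C_j(\lambda,\tau)\big). \tag{S.5}$$

*Step 4: proof of (S.4) in part 2.* By positive curvature, $v_j$ is Lipschitz on $\Lambda$, and $C_j(\lambda,\tau)$ has diameter $O(\sqrt\tau)$ and volume $O(\tau^\beta)$ (see [15]). If $|\lambda-\lambda'|\le\sqrt\tau$ and $y\in C_j(\lambda,\tau)$, then

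$$\lambda'\cdot(y-v_j(\lambda'))\le\lambda\cdot(y-v_j(\lambda))+(\lambda'-\lambda)\cdot(y-v_j(\lambda'))\le C\tau.$$

So it suffices to apply (S.5), with $C\tau$ in place of $\tau$, at the $O(\tau^{-d/2})$ points of a $\sqrt\tau$-net of $\Lambda$.

Since $\beta\le\kappa$, we have $N\tau^\beta\ge Nt^\beta\ge1$. The total is therefore at most $C\tau^{-d/2}(N\tau^\beta)^k$. This is (S.4), because $k\kappa=k\beta+d/2$.

*Step 5: proof of (S.4) in part 3.* Exclude the singular matrices. Exclude also the null sets of Lemma S.2 for the finitely many cases in which $V_0$ is a coordinate subspace and $V_1,\dots,V_k$ are direction spaces of faces of $Z$.

For $\lambda\in\Lambda$, let $F_j$ be the face of $Z_j$ that minimizes $\lambda\cdot y$, and put $p_j=\dim F_j$. We claim that

$$p_1+\dots+p_k\le p. \tag{S.6}$$

Let $V_0$ be spanned by the coordinate vectors with $\lambda_i=0$. This space and the direction spaces of the $F_j$ are all orthogonal to $\lambda$, so their sum is direct. In particular, $\dim\sum_jF_j=\sum_jp_j$.

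Directness also gives a vector $u$ that is orthogonal to the direction spaces of all the $F_j$ and has $u_i=1$ whenever $\lambda_i=0$. For small $\eta>0$, the vector $\lambda+\eta u$ has positive coordinates and the same minimizing faces $F_j$. Hence $\sum_jF_j$ is one of the faces in the definition of $p$, which proves (S.6).

The function $\lambda\mapsto\max_{w\in W}\lambda\cdot(y-w)$ is linear on the cells of a polyhedral subdivision of $\Lambda$ that does not depend on $y$. Its minimum is therefore attained at one of finitely many fixed vectors $\lambda$. For each of them, $C_j(\lambda,\tau)$ lies within $O(\tau)$ of $F_j$, so it has volume $O(\tau^{s-p_j})$.

Since $N\tau^s\ge1$ and $\tau$ is bounded, (S.5) and (S.6) give the bound $C(N\tau^s)^k\tau^{-p}$. This is (S.4) with $\kappa=s$. $\square$

P r o o f  o f  T h e o r e m 3. Since $r(H(z))=|r(z)|/2$, all points of $Y_{k,N}$ satisfy $r\ge0$.

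For $k=1$ put $a_0^1=0$. For $k\ge2$ put $a_0^1=\frac12\mathbf 1$, $a_0^k=-2^{-k}\mathbf 1$, and $a_0^j=0$ for the other $j$. If each $a^j$ lies in a sufficiently small fixed neighbourhood of $a_0^j$, then $r(z^j)>0$ for $1\le j<k$, and consequently

$$z^k=\sum_{j=1}^k2^{j-k}a^j.$$

This sum vanishes at $(a_0^1,\dots,a_0^k)$.

Apply Lemma 1 to $k$ disjoint groups of at least $cN$ observations, with the $j$th group scaled by $2^{j-k}$. Use $y_j=2^{j-k}a_0^j$ and a small fixed ball $K$. For $w\in\frac14K$ and small $\tau$, some scenario then satisfies $|z^k-w|\le\tau$, except with probability at most $C\exp\{-cN\tau^{s/k}\}$. This probability is at most $1/2$ if $\tau$ is a large constant multiple of $N^{-k/s}$.

If in addition $r(w)=0$, the value $H(z^k)$ of such a scenario lies within $C\tau$ of $H(w)=w/2$. Lemma S.1 with $\lambda=\mathbf 1/s$ gives an efficient point within $C\tau$ of $w/2$. The set $\frac14K\cap\{r=0\}$ contains $c\tau^{-d}$ points $w$ for which these neighbourhoods are disjoint. Hence

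$$\mathrm E\,\mathcal E_{k,N}\ge c\tau^{-d}\ge cN^{kd/s}.\qquad\square$$
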